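# The Cost of Long Counterexamples in Learning Closed Horn Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arias and Khardon learn closed Horn expressions from entailment with a number of queries that grows as $e^{a+1}$. Here $a$ is the largest arity of a predicate and $e$ is the largest number of distinct terms in a counterexample. This paper shows that, for every fixed $a\ge 2$, the optimal exponent is $a-1$ for randomised learners with closed hypotheses of polynomial size. Any learner whose hypotheses are closed and have at most $2^{e/5}$ clauses needs $\Omega(mse^{a-1})$ queries on some targets with $m$ clauses, $s$ predicates and at most $a+1$ terms per clause. This holds once $s$ exceeds a constant multiple of $\log(me)$ and $m$ exceeds a constant multiple of $s+\log^2 e$. The bound applies to function-free range restricted expressions, to constrained expressions, and to their fully inequated versions. A randomised procedure for shrinking counterexamples attains the exponent in expectation, with a logarithmic loss when $a=2$.

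*Key words:* computational learning theory, Horn expressions, queries, lower bounds.

## 1. INTRODUCTION

This paper asks how much a long counterexample must cost a learner of first order Horn expressions. The setting is learning from entailment, due to Frazier & Pitt [8]. The learner may ask whether the target entails a clause. It may also propose a hypothesis, which is either accepted or refuted by a clause whose size the learner does not control.

Arias & Khardon [5] gave an algorithm for closed Horn expressions, a class containing the range restricted and the constrained ones. They improved the bounds of Khardon [11], but one factor survived the improvement. The number of membership queries grows as $e_t^{a+1}$, where $e_t$ is the number of distinct terms in the largest counterexample. These queries are spent on cutting counterexamples down to the size of a target clause.

One might expect this factor to be avoidable. For finite automata, Rivest & Schapire [14] process a counterexample with logarithmically many queries. For first order Horn expressions with both kinds of query, the general lower bounds known to us come from the VC dimension [6, 10] and do not involve $e_t$.

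We show that, for fixed $a\ge2$, the exponent can be lowered by two and no further. The lower bound allows randomisation, unlimited computation and membership queries of any size. It asks only that hypotheses be closed (or function-free) and have at most $2^{e_t/5}$ clauses. The hard targets have at most $a+1$ terms per clause and can have size polylogarithmic in $e_t$, so no polynomial in the size of the target can pay for a smaller exponent. The upper bound comes from a randomised procedure placed in front of the algorithm of [5].

Both results reflect the same count. A derivation that needs all $e$ terms of a counterexample passes through at least $e/t$ new atoms, where $t$ bounds the number of terms in a clause. There are at most $se^a$ atoms, so about $ste^{a-1}$ random guesses should find one. The algorithm turns such guesses into rapid progress. The hard targets are built so that nothing works better than guessing.

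Section 2 fixes notation. Section 3 builds the hard targets and Section 4 proves the lower bound. Section 5 gives the matching algorithm, and Section 6 treats fully inequated expressions. Section 7 compares the results with earlier work.

## 2. PRELIMINARIES

All clauses are definite and universally quantified. We write a clause as $A\to b$, with $A$ a finite set of atoms. A Horn expression is a finite conjunction of clauses.

$\mathit{Terms}(X)$ is the set of terms and subterms occurring in $X$. For a set $D$ of terms, $\mathit{Atoms}(D)$ is the set of atoms whose arguments all belong to $D$. A clause $A\to b$ is *range restricted* if $\mathit{Terms}(b)\subseteq \mathit{Terms}(A)$, and *constrained* if the reverse inclusion holds. The corresponding classes of expressions are RRHE and COHE.

### 2.1. Closed Expressions

A *derivation* of $b$ from $A$ in $T$ is a sequence of instances of clauses of $T$ whose last consequent is $b$. Each antecedent atom must belong to $A$ or be an earlier consequent. The empty sequence derives the atoms of $A$. We have $T\models A\to b$ exactly when a derivation exists. A derivation is *within* $D$ if all its terms belong to $D$.

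An expression is *closed* if every minimal derivation of a clause stays within the terms of that clause [5, Definition 2.2]. All expressions in RRHE and COHE are closed [5, Lemma 2.1]. We use closedness only through the next lemma, a form of the locality property of McAllester [13].

**Lemma 2.1.** *Let $T$ be closed, or function-free with $D\neq\emptyset$, and let $\mathit{Terms}(A\to b)\subseteq D$, where $D$ is closed under subterms. Then $T\models A\to b$ if and only if $b$ has a derivation from $A$ within $D$.*

*Proof.* Derivations are sound. Conversely, if $T$ is closed, take a minimal derivation. If $T$ is function-free, take any derivation and replace each argument outside $D$ by one fixed member of $D$. ∎

### 2.2. The Learning Model

A *membership query* asks whether the target $T$ entails a given clause. An *equivalence query* presents a Horn expression $H$. The answer is "Yes" if $H\equiv T$, and otherwise a clause entailed by exactly one of the two. This counterexample is *positive* if $T$ entails it. A learner halts only after the answer "Yes" to an equivalence query.

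As in [5], $s$ is the number of predicates, $a$ their largest arity, and $m$ the number of clauses of $T$. Each clause of $T$ has at most $t$ distinct terms and at most $k$ variables, where $t,k\ge1$. Constants hidden in $O$ and $\Omega$ may depend on $a$.

A bound in terms of $e_t$ must refer to the counterexamples received so far. Otherwise a learner could excuse its earlier work by provoking a huge counterexample at the end. We build this usual convention into a definition.

**Definition 2.1.** The *$e$-cost* of a run is the number of queries up to and including the first equivalence query that is answered by "Yes" or by a counterexample with more than $e$ distinct terms.

We use the following result as a black box. The quantity $m'\le mt^k$ is the number of clauses of the expression $U(T)$ recalled in Section 6.

**Theorem 2.1** ([5, Theorem 4.1, Corollary 4.9, Lemmas 4.8 and 4.18]). *There is an algorithm that identifies every closed $T$ with $O(m'st^a)$ equivalence queries and $O(m's^2t^ae_t^{a+1}+m'^2s^2t^{2a+k})$ membership queries. Its hypotheses are entailed by $T$ and have at most $m'st^a$ clauses.*

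## 3. THE CONSTRUCTION

Fix $a\ge2$, $n\ge1$, $w\ge1$ and $N=2^\ell\ge4$. Put $\lambda=\lceil\log_2 n\rceil$ and
$$\Sigma=\{1,\dots,w\}\times\{0,\dots,N-1\}^{a-1}.$$
A target is determined by $n$ *secrets* $\sigma=(\sigma_0,\dots,\sigma_{n-1})\in\Sigma^n$. We define two families of targets at once, called *relational* and *functional*.

### 3.1. Labels and Links

The unary predicates are $\mathit{node}$, $\mathit{clash}$, $g$, $\mathit{bit}_{j,\beta}$ for $0\le j<\ell$, and $\mathit{tag}_{j,\beta}$ for $0\le j<\lambda$, where $\beta\in\{0,1\}$. The predicates $q_1,\dots,q_w$ have arity $a$.

For $0\le v<N$ and $0\le\rho<n$, with binary digits $v[j]$ and $\rho[j]$, let
$$\mathit{Pos}_v(x)=\{\mathit{node}(x)\}\cup\{\mathit{bit}_{j,v[j]}(x):j<\ell\},\qquad \mathit{Tag}_\rho(x)=\{\mathit{tag}_{j,\rho[j]}(x):j<\lambda\}.$$
A term *has position $v$*, or *has tag $\rho$*, in a set of atoms if the corresponding atoms are present. It may have several positions or none, and likewise for tags.

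The families differ in how terms are linked. Let $\gamma\in\{0,1\}$.

- The relational family has binary predicates $\mathit{edge}_0,\mathit{edge}_1$ and no function symbols. Here $\mathit{link}_\gamma(y,z)$ stands for the atom $\mathit{edge}_\gamma(y,z)$.
- The functional family has unary function symbols $f_0,f_1$ and one more predicate $r$ of arity $a$. Here $\mathit{link}_\gamma(y,z)$ means that $z$ is the term $f_\gamma(y)$. In a clause, it is deleted and $f_\gamma(y)$ is written for $z$.

### 3.2. The Target Expressions

Write $\bar x$ for $x_1,\dots,x_{a-1}$. The *base* $T_*$ consists of the following clauses, for all values of the indices.

1. *Counting.* For $p$ equal to $\mathit{node}$ or to a tag predicate,
$$\mathit{link}_\gamma(y,z)\wedge p(y)\to p(z).$$
For the bits, with $i<j$,
$$\mathit{link}_\gamma(y,z)\wedge \mathit{bit}_{i,0}(y)\wedge \mathit{bit}_{j,\beta}(y)\to \mathit{bit}_{j,\beta}(z),$$
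and, for every $j$,
$$\mathit{link}_\gamma(y,z)\wedge \bigwedge_{i<j}\mathit{bit}_{i,1}(y)\wedge \mathit{bit}_{j,\beta}(y)\to \mathit{bit}_{j,1-\beta}(z).$$

2. *Clash.* $\mathit{bit}_{j,0}(x)\wedge \mathit{bit}_{j,1}(x)\to \mathit{clash}(x)$, and the same for the tag predicates.

3. *Mask.* $\mathit{node}(x_1)\wedge\dots\wedge \mathit{node}(x_a)\wedge \mathit{clash}(x_i)\to q_h(x_1,\dots,x_a)$.

4. *Walk.* $\mathit{link}_\gamma(y,z)\wedge q_h(\bar x,y)\to q_h(\bar x,z)$.

5. *Finish.* In the relational family, $q_h(\bar x,z)\wedge \mathit{Pos}_{N-1}(z)\to g(z)$. In the functional family, $q_h(\bar x,z)\wedge \mathit{Pos}_{N-1}(z)\to r(\bar x,z)$.

6. *Merge* (functional family only). For $i<a$,
$$r(\bar x,z)\to r(x_1,\dots,f_\gamma(x_i),\dots,x_{a-1},z),$$
together with $r(z,\dots,z)\to g(z)$ and $g(z)\to r(\bar x,z)$.

The target $T_\sigma$ adds to $T_*$ one clause for each $\rho<n$.

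7. *Seed.* If $\sigma_\rho=(h,v_1,\dots,v_{a-1})$, the clause is
$$\mathit{Pos}_{v_1}(x_1)\wedge\dots\wedge \mathit{Pos}_{v_{a-1}}(x_{a-1})\wedge \mathit{Pos}_0(z)\wedge \mathit{Tag}_\rho(z)\to q_h(\bar x,z).$$

By inspection, the relational targets are function-free and range restricted, and the functional targets are constrained. Every clause has at most $a+1$ distinct terms. There are at most $w+2\ell+2\lambda+5$ predicates and $n+(a+3)w+O(\ell^2+\lambda)$ clauses.

**Example 3.1.** Take the relational family with $a=2$, $n=w=1$ and $N=4$. Consider a linked path $u_0,u_1,u_2,u_3$ in which $u_i$ has position $i$. If the secret position is 2, the target derives $q_1(u_2,u_0),\dots,q_1(u_2,u_3)$ and then $g(u_3)$. Every other secret also leads to $g(u_3)$, through a disjoint set of $q_1$-atoms. If any term of the path is removed, no secret leads to a $g$-atom.

The mask stops the learner from testing many secrets at once by giving one term several positions. The merge clauses are needed because a constrained clause cannot forget $\bar x$. They absorb $\bar x$ into $z$, and the last of them hides the route taken.

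## 4. PROOF OF THE LOWER BOUND

### 4.1. Outline

A *probe* is a question of the form "is $\sigma_\rho=\tau$?". We show that one probe suffices to answer a membership query (Lemma 4.1). We then show that a hypothesis with fewer than $2^{N-1}$ clauses has a short counterexample unless one particular probe succeeds (Lemmas 4.2 and 4.3). Learning is therefore no easier than finding all the secrets by probing. All statements apply to both families.

### 4.2. Properties of Membership Queries

**Lemma 4.1.** *For every clause $C$, either all the targets agree on $C$, or there are $\rho$ and $\tau$ such that $T_\sigma\models C$ exactly when $\sigma_\rho=\tau$.*

*Proof.* Let $C=A\to b$. Let $M_\sigma$ and $M_*$ be the sets of atoms derivable from $A$ in $T_\sigma$ and in $T_*$. These sets agree on all predicates other than $q_h$, $r$ and $g$. Thus links, positions, tags and clashes do not depend on $\sigma$, and only two cases need attention.

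Write $y\Rightarrow z$ if a chain of $d\ge0$ links leads from $y$ to $z$. By the counting clauses, $z$ then inherits every tag of $y$. If $y$ has position $v$, then $z$ has position $v+d \bmod N$. A term with two positions or two tags satisfies $\mathit{clash}$.

*Case 1: $b=q_h(\bar x,z)$.* Only mask, seed and walk clauses produce $q_h$-atoms. Hence $b\in M_\sigma$ if and only if $b\in M_*$ or $b$ is *seeded*, which means that for some $\rho$:

- some $y\Rightarrow z$ has position $0$ and tag $\rho$; and
- $\sigma_\rho=(h,v_1,\dots,v_{a-1})$, where each $x_i$ has position $v_i$.

If $b\in M_*$, or if $b$ is seeded for no $\sigma$, all targets agree. Otherwise every argument of $b$ satisfies $\mathit{node}$. None satisfies $\mathit{clash}$, since the mask would then put $b$ in $M_*$. So each $x_i$ has a unique position $v_i$, and $z$ has a unique tag $\rho$. It follows that $b\in M_\sigma$ exactly when $\sigma_\rho=(h,v_1,\dots,v_{a-1})$.

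*Case 2: $b$ is $g(z)$ or $r(\bar x,z)$.* A clause producing such an atom uses $q_h$-, $r$- and $g$-atoms only with the same last argument $z$. It uses a $q_h$-atom only if $z$ has position $N-1$. Hence seeded atoms are irrelevant to $b$, and all targets agree, unless

$(\ast)$ $z$ has position $N-1$, and some $y\Rightarrow z$ has position $0$ and a tag $\rho$.

Assume $(\ast)$. We show that $g(z)\in M_\sigma$ for every $\sigma$.

If $z$ satisfies $\mathit{clash}$, the mask gives $q_1(z,\dots,z)$, and $g(z)$ follows. Otherwise the length of the chain from $y$ to $z$ is congruent to $N-1$ modulo $N$, so every position occurs on the chain. Let $\sigma_\rho=(h,v_1,\dots,v_{a-1})$, and choose $x'_i$ on the chain with position $v_i$. The seed and walk clauses give $q_h(\bar x',z)$. In the relational family, the finish clause gives $g(z)$. In the functional family it gives $r(\bar x',z)$. Since each $x'_i\Rightarrow z$, the merge clauses then give $r(z,\dots,z)$ and $g(z)$.

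In the functional family, $g(z)$ in turn gives every $r$-atom with last argument $z$. So all targets entail $C$. ∎

### 4.3. Properties of Hypotheses

Fix $\rho<n$. For a word $c=c_1\cdots c_{N-1}\in\{0,1\}^{N-1}$, the *path* $P_c$ has terms $u_0,\dots,u_{N-1}$ with $\mathit{link}_{c_i}(u_{i-1},u_i)$ for $1\le i<N$. In the relational family these terms are distinct variables, and the edge atoms belong to $P_c$. In the functional family $u_0$ is a variable and $u_i=f_{c_i}(u_{i-1})$. The remaining atoms of $P_c$ are those of $\mathit{Pos}_i(u_i)$ and $\mathit{Tag}_\rho(u_i)$ for all $i$.

Condition $(\ast)$ holds for $z=u_{N-1}$. Hence every target entails $P_c\to g(u_{N-1})$.

The *broken path* $K_c$ is the union of two variable-disjoint copies of parts of $P_c$. The left copy has indices $0,\dots,N-2$. The right copy has indices $1,\dots,N-1$ and begins with a new variable. Thus $K_c$ has $2N-2$ terms. A substitution $\pi$ sends the term of index $i$ in either copy to $u_i$, and $K_c\pi\subseteq P_c$.

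**Lemma 4.2.** *Let $b\in \mathit{Atoms}(\mathit{Terms}(K_c))\setminus K_c$. There is $\tau\in\Sigma$ such that $T_\sigma\not\models K_c\to b$ whenever $\sigma_\rho\ne\tau$.*

*Proof.* Let $\sigma_\rho=(h,v_1,\dots,v_{a-1})$. Add to $K_c$ all atoms $q_h(\bar x,z)$ over its terms in which each $x_i$ has position $v_i$ and $z$ is in the left copy.

The resulting set is closed under all instances of clauses of $T_\sigma$ within $\mathit{Terms}(K_c)$. Indeed, counting adds nothing and there is no clash. Only seed $\rho$ applies, and only at the start of the left copy. A walk stays in its copy, and the left copy has no term of position $N-1$, so no finish or merge clause applies.

By Lemma 2.1, $T_\sigma\models K_c\to b$ only if $b$ is one of the added atoms. Such an atom determines $\sigma_\rho$. ∎

**Lemma 4.3.** *Let $H$ be closed or function-free, with fewer than $2^{N-1}$ clauses. Then there is a word $c$ for which one of the following holds:*

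1. *$H\not\models P_c\to g(u_{N-1})$;*
2. *$H\models K_c\to b$ for some $b\in \mathit{Atoms}(\mathit{Terms}(K_c))\setminus K_c$.*

*Proof.* Suppose the first statement fails for every $c$. By Lemma 2.1, for each $c$ some clause of $H$ has an instance within $\mathit{Terms}(P_c)$ whose antecedent is contained in $P_c$ and whose consequent is not in $P_c$. There are $2^{N-1}$ words, so one clause $C$ serves two different words $c$ and $c'$. Let the substitutions be $\theta$ and $\theta'$.

For $y\in \mathit{Terms}(C)$, let $\eta(y)$ and $\eta'(y)$ be the indices of $y\theta$ and $y\theta'$ on their paths. Draw a $\gamma$-arc from $y$ to $z$ if $\mathit{edge}_\gamma(y,z)$ is in the antecedent of $C$, or if $z=f_\gamma(y)$. Along such an arc both indices increase by one, and
$$c_{\eta(z)}=\gamma=c'_{\eta'(z)}.$$

We claim that no connected component $Y$ of this graph has both $0$ and $N-1$ in $\eta(Y)$. Suppose one does. The difference $\eta-\eta'$ is constant on $Y$. It is at most $0$ where $\eta=0$, and at least $0$ where $\eta=N-1$, so it vanishes. By connectivity, for each $i\ge1$ the component has an arc from index $i-1$ to index $i$. This gives $c_i=c'_i$ for all $i$, a contradiction.

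We can therefore assign to each component a copy in $K_c$ that contains all its $\eta$-indices. Let $\hat\theta$ send each variable $y$ of $C$ to the term of index $\eta(y)$ in the copy assigned to its component. By induction on depth, the same description holds for $y\hat\theta$ when $y$ is any term of $C$, because $f_\gamma(y)$ and $y$ lie in the same component. In particular, $C\hat\theta\pi=C\theta$.

The antecedent of $C$ contains only unary atoms and edge atoms, since it maps into $P_c$. Under $\hat\theta$ the unary atoms keep their indices, and each edge stays in one copy. So the antecedent of $C\hat\theta$ is contained in $K_c$. Its consequent $b$ is not in $K_c$, because $b\pi\notin P_c$. This proves the second statement. ∎

### 4.4. Deriving the Lower Bound

**Theorem 4.1.** *Consider either family, and any randomised learner whose hypotheses are closed or function-free and have fewer than $2^{N-1}$ clauses. There are a target $T_\sigma$ and a correct oracle for which, with probability at least $1/2$, the $(2N-2)$-cost is at least $\frac14\,nwN^{a-1}$.*

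*Proof.* We describe an oracle that consults $\sigma$ only through probes until all secrets are found. A secret is *found* when a probe of it succeeds.

A membership query is answered with at most one probe, by Lemma 4.1. For an equivalence query $H$, take the least $\rho$ whose secret is not yet found, and apply Lemma 4.3.

- In the first case, return the positive counterexample $P_c\to g(u_{N-1})$.
- In the second case, probe the value $\tau$ given by Lemma 4.2. If the probe fails, return $K_c\to b$, which $H$ entails and the target does not. If it succeeds, repeat with the next secret not yet found.

Once all secrets are found, the oracle answers in any correct way. Until then, each query causes at most one failed probe, and each equivalence query receives a counterexample with at most $2N-2$ terms.

Fix the learner's random choices, and consider those $\sigma$ for which all secrets are eventually found. Let $d_\rho\in\{0,\dots,|\Sigma|-1\}$ be the number of distinct values that fail for secret $\rho$ before it is found. The $(2N-2)$-cost is at least $\sum_\rho d_\rho$.

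The vector $(d_\rho)$ determines $\sigma$, because it lets us replay the run. A new value tried for an unfound secret $\rho$ succeeds exactly when $d_\rho$ values have already failed for it. The outcome of any other probe follows from earlier outcomes.

By symmetry, at most half of the vectors in $\{0,\dots,|\Sigma|-1\}^n$ have sum less than $n(|\Sigma|-1)/2$. If some secret is never found, the cost is infinite. So for at least half of all $\sigma$ the cost is at least
$$n(|\Sigma|-1)/2\ \ge\ \tfrac14\,nwN^{a-1}.$$
Averaging over the random choices gives a single $\sigma$ with the stated property. ∎

The proof uses the restriction on hypotheses only up to the first counterexample with more than $2N-2$ terms.

**Corollary 4.1.** *For every $a\ge2$ there is a constant $\kappa$ with the following property. Let $e\ge10$, $s\ge\kappa\log_2(me)$ and $m\ge\kappa(s+\log_2^2e)$. Every learner whose hypotheses are closed and have at most $2^{e/5}$ clauses has expected $e$-cost $\Omega(mse^{a-1})$ on some target with at most $m$ clauses, at most $s$ predicates of arity at most $a$, and at most $a+1$ terms per clause. This holds for function-free RRHE, and for COHE with two unary function symbols.*

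*Proof.* Take $n=\lfloor m/2\rfloor$, $w=\lfloor s/2\rfloor$, and the largest power of two $N$ with $2N-2\le e$. Then $N>e/4+1/2$, so $N\ge4$ and $2^{N-1}>2^{e/5}$. For large $\kappa$, the counts in Section 3.2 are at most $s$ and $m$. Apply Theorem 4.1. ∎

**Corollary 4.2.** *Fix $a\ge2$, $\varepsilon>0$ and a polynomial $p$. No learner for RRHE or COHE whose hypotheses are closed and have at most $p(m,s,e_t)$ clauses has expected $e$-cost at most $p(m,s)\,e^{a-1-\varepsilon}$ for all $e$. This remains true when $t\le a+1$.*

*Proof.* Take $n=w=1$ and $e=2N-2$, and let $N$ grow. Then $m=O(\log^2N)$ and $s=O(\log N)$. The hypotheses eventually have fewer than $2^{N-1}$ clauses, and Theorem 4.1 gives expected cost at least $N^{a-1}/8$. ∎

## 5. A MATCHING ALGORITHM

Let $T$ be closed, and let $A\to b_0$ be a positive counterexample to $H$. Put $D=\mathit{Terms}(A\to b_0)$ and $e=|D|$. We show how to find a positive counterexample with at most $t$ terms. The procedure need not know $t$.

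First enlarge $A$ by all atoms of $\mathit{Atoms}(D)$ that $H$ derives from it. This is the operation *HClosure* of [5], and it asks no queries. Afterwards $b_0\notin A$, and
$$H\not\models A\to b\quad\text{for all } b\in \mathit{Atoms}(D)\setminus A. \tag{1}$$

### 5.1. Restricting a Counterexample

Let $W$ be any subset of $D$, not necessarily closed under subterms. For $u\in W$, define $u^W$ as follows. If $u=f(u_1,\dots,u_j)$ with all $u_i\in W$, then $u^W=f(u_1^W,\dots,u_j^W)$. This includes constants. Otherwise $u^W$ is a new variable $x_u$.

The substitution $\delta:x_u\mapsto u$ satisfies $u^W\delta=u$. So $\hat W=\{u^W:u\in W\}$ has $|W|$ members, and it is closed under subterms. Extend the notation to atoms, and for $b\in \mathit{Atoms}(W)$ let
$$R(W,b)\;=\;\{p^W:p\in A\cap \mathit{Atoms}(W)\}\to b^W .$$

**Definition 5.1.** The set $W$ *supports* $b$ if $b\in \mathit{Atoms}(W)\setminus A$ and $T\models R(W,b)$.

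Support is decided by at most one membership query, and $D$ supports $b_0$.

If $C$ is a clause of $T$, the *footprint* of the instance $C\theta$ is $\{u\theta:u\in \mathit{Terms}(C)\}$. It has at most $t$ members.

**Lemma 5.1.** *$W$ supports $b$ if and only if $b\notin A$ and $b$ has a derivation from $A$ whose footprints are all contained in $W$. In particular, support is preserved when $W$ grows.*

*Proof.* Suppose $C\theta$ has its footprint in $W$, and put $x\theta'=(x\theta)^W$ for each variable $x$ of $C$. Induction on depth gives $u\theta'=(u\theta)^W$ for every term $u$ of $C$. So the map $u\mapsto u^W$ turns a derivation with footprints in $W$ into a derivation of $R(W,b)$.

Conversely, if $T\models R(W,b)$, Lemma 2.1 gives a derivation within $\hat W$. Applying $\delta$ gives a derivation of $b$ from $A$ with footprints in $W$. ∎

Fix a linear order on $D$. For distinct subsets, write $V\prec V'$ if the first term on which they differ belongs to $V'$. This is a linear order extending proper inclusion.

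If $W$ supports $b$, let $G(W,b)$ be the $\prec$-least subset of $W$ that supports $b$. It is a minimal support of $b$. By monotonicity it can be computed with at most $|W|$ queries: visit the terms of $W$ in order, and delete each one if the remaining set still supports $b$.

### 5.2. Shrinking the Counterexample

A pair $(b',u)\in \mathit{Atoms}(W)\times W$ is *good for $W$* if $W\setminus\{u\}$ supports $b'$. Let $\Phi(W)$ be the number of good pairs.

**Algorithm 1 (The Shrinking Procedure).**

1. Set $b$ to $b_0$ and $W$ to $G(D,b_0)$.
2. Test the pairs of $\mathit{Atoms}(W)\times W$ in uniformly random order, stopping at the first good pair $(b',u)$.
3. If one is found, set $W$ to $G(W,b')$ and $b$ to $b'$, and go to line 2.
4. Otherwise return $R(W,b)$.

A *round* is one execution of line 2 and the line that follows it. At the start of each round, $W$ is a minimal support of $b$. Line 3 strictly shrinks $W$, so the procedure halts.

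The next two lemmas show that a large minimal support has many good pairs, and that their number falls quickly.

**Lemma 5.2.** *If $W$ is a minimal support of some atom, then $|W|\le t+\sqrt{2t\,\Phi(W)}$.*

*Proof.* Assume $|W|>t$. Take a derivation of that atom with footprints in $W$, whose consequents $b_1,\dots,b_L$ are distinct and outside $A$. Let $W_j$ be the union of the first $j$ footprints. Then $W_j$ supports $b_j$ and $|W_j|\le jt$.

By minimality $W_L=W$, so $Lt\ge|W|$. Every pair $(b_j,u)$ with $u\in W\setminus W_j$ is good. Therefore
$$\Phi(W)\ \ge\ \sum_{j\ge1}\max(0,|W|-jt)\ \ge\ \int_1^{|W|/t}(|W|-xt)\,dx\ =\ \frac{(|W|-t)^2}{2t}.\qquad∎$$

**Lemma 5.3.** *Suppose a round replaces $W$ by $W'$. Then $\Phi(W')<\Phi(W)$. With probability at least $1/2$, $\Phi(W')<\Phi(W)/2$.*

*Proof.* List the good pairs for $W$ in non-decreasing order of the set $G(W,\cdot)$ of their atom, breaking ties arbitrarily. The pair $(b',u)$ found in the round is uniformly distributed on this list.

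Let $(b'',u')$ be good for $W'=G(W,b')$. By monotonicity it is good for $W$, and
$$G(W,b'')\ \preceq\ W'\setminus\{u'\}\ \prec\ G(W,b').$$
So it occurs strictly before $(b',u)$ in the list. Hence $\Phi(W')$ is at most a uniform random member of $\{0,\dots,\Phi(W)-1\}$. ∎

### 5.3. Deriving the Upper Bound

**Theorem 5.1.** *For fixed $a\ge2$, Algorithm 1 always returns a positive counterexample with at most $t$ terms. Its expected number of membership queries is $O(ste^{a-1}+e\log e+st^{a+1})$.*

*Proof.* The returned clause $R(W,b)$ is entailed by $T$. It subsumes $A\to b$ through $\delta$, so by (1) it is not entailed by $H$. At the end $\Phi(W)=0$, and Lemma 5.2 gives $|W|\le t$. The last round therefore asks at most $st^{a+1}$ queries.

Say that any other round is at *level* $i\ge0$ if $2^i\le\Phi(W)<2^{i+1}$. By Lemma 5.3, the expected number of rounds at each level is at most 2. Since $\Phi(W)\le se^{a+1}$, there are $O(\log(se))$ levels. The computations of $G$ therefore cost $O(e\log(se))$ queries in expectation, which is $O(e\log e+se^{a-1})$.

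At level $i$, Lemma 5.2 gives $|W|\le\max(2t,\nu_i)$, where $\nu_i=\min\bigl(e,4\sqrt{t2^i}\bigr)$. The expected number of pairs tested in such a round is at most
$$\frac{s|W|^{a+1}}{\Phi(W)}\ \le\ \frac{s(2t)^{a+1}}{2^i}+\frac{s\,\nu_i^{a+1}}{2^i}.$$
The first terms sum over $i$ to $O(st^{a+1})$.

For the second terms, define the real number $i^*$ by $2^{i^*}=e^2/(16t)$. Then
$$\frac{\nu_i^{a+1}}{2^i}=16\,t\,e^{a-1}\cdot
\begin{cases}2^{-(a-1)(i^*-i)/2}& i\le i^*,\\[2pt] 2^{-(i-i^*)}& i\ge i^*.\end{cases}$$
As $a\ge2$, both tails are geometric. So the second terms sum to $O(ste^{a-1})$. ∎

**Theorem 5.2.** *For fixed $a\ge2$, closed Horn expressions are identified by a randomised learner with $O(m'st^a)$ equivalence queries and expected $e$-cost*
$$O\bigl(m's^2t^{a+1}e^{a-1}+m'st^a\,e\log e+m'^2s^2t^{2a+k}\bigr).$$
*Its hypotheses have at most $m'st^a$ clauses. For RRHE and for COHE they can be kept in the same class as the target.*

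*Proof.* Run the algorithm of Theorem 2.1. Its counterexamples are all positive. Pass each through Algorithm 1, so that the algorithm only sees counterexamples with at most $t$ terms. The bound follows from Theorems 2.1 and 5.1.

If $T$ is range restricted, so is every clause it entails, and hence so is $H$.

If $T$ is constrained, delete from each clause of $H$ the antecedent atoms containing a term that does not occur in the consequent. The result $H'$ is constrained and satisfies $T\models H'\models H$. Present $H'$ in place of $H$. Either $H'$ is accepted, or the reply is a positive counterexample to $H$ as well. ∎

For RRHE and COHE this learner is among those covered by Corollary 4.2 when $t$ is bounded. The optimal exponent is thus $a-1$ for both classes.

## 6. FULLY INEQUATED EXPRESSIONS

For a clause $C$, let ${\ne}(C)$ be $C$ with inequalities between all its distinct terms added to the antecedent. FIRRHE and FICOHE consist of the conjunctions of such clauses with every $C$ range restricted, or every $C$ constrained, respectively. In this section all queries and counterexamples are fully inequated.

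For these classes, [5, Theorem 5.1] gives the query bounds of Theorem 2.1 with $m$ in place of $m'$, again using hypotheses entailed by the target. We show that inequalities do not change the exponent.

An instance $C\theta$ is *non-unifying* if $\theta$ keeps the distinct terms of $C$ distinct. In derivations we omit the inequalities.

**Lemma 6.1.** *For $T$ in FIRRHE or FICOHE, the following are equivalent:*

1. *$T\models{\ne}(A\to b)$;*
2. *$b$ has a derivation from $A$ by non-unifying instances;*
3. *$b$ has such a derivation within $\mathit{Terms}(A\to b)$.*

*Proof.* The atoms derivable by non-unifying instances form a Herbrand model of $T$ in which distinct terms are unequal. So the first statement implies the second.

Given such a derivation, remove the instances that do not contribute to $b$. All remaining terms occur in $A$ in the range restricted case, and in $b$ in the constrained case. This gives the third statement.

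Finally, every inequality needed by a derivation within $\mathit{Terms}(A\to b)$ occurs in ${\ne}(A\to b)$. So the third statement implies the first. ∎

The expression $U(T)$ of [5, Section 4.1] has one fully inequated clause for each possible way of unifying the terms of a clause of $T$. Its non-unifying instances are exactly the instances of clauses of $T$ (see the proof of [5, Lemma 4.4]).

**Theorem 6.1.** *Corollaries 4.1 and 4.2 hold for function-free FIRRHE and for FICOHE, with hypotheses from these classes. For fixed $a\ge2$, both FIRRHE and FICOHE are learnable with $O(mst^a)$ equivalence queries and expected $e$-cost*
$$O\bigl(ms^2t^{a+1}e^{a-1}+mst^a\,e\log e+m^2s^2t^{2a+k}\bigr).$$

*Proof.* For the lower bound, use the targets $U(T_\sigma)$. They lie in the required classes and have at most $(a+1)^{a+1}$ times as many clauses as $T_\sigma$. This factor is absorbed by enlarging $\kappa$ and dividing $n$ by a constant.

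By Lemma 6.1, $U(T_\sigma)\models{\ne}(C)$ if and only if $T_\sigma\models C$. So Lemmas 4.1 and 4.2 carry over. In Lemma 4.3, Lemma 6.1 lets us take $C\theta$ non-unifying. Since $C\hat\theta\pi=C\theta$, the instance $C\hat\theta$ is also non-unifying, and $H\models{\ne}(K_c\to b)$. The proof of Theorem 4.1 is then unchanged.

For the upper bound, compute *HClosure* under the inequalities between all members of $D$, and define support using ${\ne}(R(W,b))$. The maps $u\mapsto u^W$ and $\delta$ are inverse bijections between $W$ and $\hat W$, so they preserve non-unifying instances. By Lemma 6.1, Lemma 5.1 holds for derivations by such instances.

The substitution $\delta$ sends the inequalities of the returned clause to inequalities between distinct members of $D$. That clause is therefore still a counterexample. The rest of Section 5 applies as written, with [5, Theorem 5.1] in place of Theorem 2.1. ∎

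## 7. CONCLUSIONS

The table lists the part of each query bound that involves the size of counterexamples, for fixed $a\ge2$. The last row assumes the conditions of Corollary 4.1.

| | Class | Queries |
|---|---|---|
| Result in [11] | RRHE | $O(ms^2t^{t+a}e_t^{a+1})$ |
| Result in [5] | closed | $O(ms^2t^{k+a}e_t^{a+1})$ |
| Theorem 5.2 (expected) | closed | $O(ms^2t^{k+a+1}e_t^{a-1}+mst^{k+a}e_t\log e_t)$ |
| Corollary 4.1 | RRHE, COHE with $t\le a+1$ | $\Omega(mse_t^{a-1})$ |

In the range of Corollary 4.1, and when $m\le e_t^{a-1}$, the total upper and lower bounds differ by a factor $O(s)$. Here $s$ may be as small as $O(\log e_t)$.

Our families do need some limit on hypotheses. In the relational family with $n=1$, a learner could present the conjunction of all clauses with at most $2N-2$ variables that every candidate entails. By Lemma 4.1, any counterexample of that size would then reveal the secret.

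The lower bound also depends on queries having a single consequent. With a disjunction as consequent, one query would tell whether $W$ supports any atom at all. A minimal such $W$ has at most $t$ members, and binary search would find one with $O(t\log e)$ queries.

Arias & Khardon [5] proposed studying the query complexity of these classes through certificates [9]. Polynomial certificates exist for propositional Horn expressions [4]. Their later work on the first order case gave VC dimension bounds [6], and lower bounds for membership queries alone and for algorithms based on pairing [7]. Selman & Fern [16] reduce the number of membership queries by allowing additional kinds of query. Konev, Lutz, Ozaki & Wolter [12] prove that $\mathcal{EL}$ ontologies are not learnable with polynomially many queries, but their axioms have existential conclusions and lie outside the classes studied here.

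Several of our ingredients have precedents. Eliminating one candidate per query is Angluin's adversary argument [2], and Lemma 4.3 is in the spirit of her approximate fingerprints [3]. Its proof is a small version of the product construction for Horn models, used for learning in [10]. Exponentially many two-coloured paths also appear in [12]. Sampling a point early in a long chain is the idea behind Aldous's local search algorithm [1], and Lemma 5.3 is a random pivot argument of the kind used in randomised linear programming [15].

Three questions remain open. The first is the true dependence on $e_t$ for monadic predicates with function symbols, where our lower bound says nothing. The second is whether an efficient deterministic procedure can attain the exponent $a-1$. The third is whether the remaining factor $s$ between the bounds can be removed.
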